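# Sharp Superconvergence without the LBB Condition: Splitting Positive Definite Mixed Methods with Continuous Linear Fluxes on Randomly Triangulated Grids

Claude

*Autonomous unpublished manuscript*

**Abstract**—Splitting positive definite mixed methods are solvable without the LBB condition, but proofs of their superconvergence have used stable spaces. We study a pseudo-hyperbolic integro-differential control problem on the unit square, semidiscretized with continuous linear fluxes and piecewise constant states and controls. Each cell of a uniform grid is cut by one diagonal, and the LBB condition fails for every choice of diagonals. With parallel diagonals, the distance between the discrete control and the projected exact control can be of order $h$. We prove that, for smooth solutions and independent random diagonals with any fixed nondegenerate bias, this distance and the $L^2$ error of the flux are $O(h^{3/2})$ in root mean square. For the control, the order $3/2$ is attained. The proof rests on a linear bound for the mean square displacement along critical percolation interfaces. It also shows that, for smooth clamped displacements and $1\le\lambda\le h^{-2}$, random diagonals reduce the locking factor of linear elasticity elements from $\lambda^{1/2}$ to $\lambda^{1/4}$.

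Keywords: *optimal control, splitting positive definite mixed methods, superconvergence, LBB condition, random meshes, critical percolation, locking.*

## 1. INTRODUCTION

Splitting positive definite mixed methods were introduced by Yang [18] and applied to optimal control by Guo, Fu, and Zhang [11]. They compute the flux from a symmetric positive definite problem of its own, so the spaces need not satisfy the Ladyzhenskaya–Babuška–Brezzi (LBB) condition. Superconvergence of such schemes was studied in [15, 16]. For pseudo-hyperbolic integro-differential control problems, Xu [17] proved that the discrete control lies within $O(h^2)$ of the projected exact control.

That proof, like the analysis of standard mixed methods in [5], uses Raviart–Thomas spaces and their commuting projection. These spaces satisfy the LBB condition. It leaves open whether superconvergence survives when the freedom offered by the splitting is actually used.

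The basic test case is a continuous linear flux. Arnold and Rognes [2] found numerically that its stability, even after spurious modes are removed, depends strongly on the pattern of diagonals. On special meshes, such as Powell–Sabin splits, there is a Fortin operator for a restricted scalar space [4]. With parallel diagonals the same element locks in elasticity [3]. We know of no sharp superconvergence result for this element on meshes without a designed local structure.

We consider the problem of [17] on $\Omega=(0,1)^2$, $J=[0,T]$:

$$\min_{u\in K}\ \frac12\int_0^T\big(\|\boldsymbol p-\boldsymbol p_d\|^2+\|y-y_d\|^2+\|u\|^2\big)dt, \tag{1.1}$$

$$y_{tt}-\operatorname{div}\mathcal M\boldsymbol p=f+u,\qquad \boldsymbol p=\nabla y,\qquad \mathcal M\boldsymbol p=\boldsymbol p+\boldsymbol p_t-\int_0^t\boldsymbol p(s)\,ds, \tag{1.2}$$

with $\boldsymbol p\cdot\boldsymbol n=0$ on $\partial\Omega$, $y(0)=y_0$, $y_t(0)=y_1$, and $K=\{u\in L^2(J;L^2(\Omega)):\int_0^T\int_\Omega u\ge0\}$. The data $f,y_d,\boldsymbol p_d$ are square integrable.

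Cut each cell of a uniform grid, independently, along its rising diagonal with probability $\varrho$ and along the other diagonal otherwise. Let $P_h$ be the $L^2$ projection onto functions constant on each triangle. For every fixed $\varrho\in(0,1)$ and fluxes in $H^2(J;C^3(\overline\Omega)^2)$, we prove

$$\big(\mathbb E\|P_hu-u_h\|^2_{L^2(L^2)}\big)^{1/2}\le Ch^{3/2}.$$

For an example with analytic data we prove the reverse inequality, and we show that the error is of order $h$ when $\varrho=1$. Thus flipping an arbitrarily small fixed proportion of the diagonals at random creates superconvergence.

The discrete divergence decouples along chains of triangles, which are the interfaces of critical bond percolation. Equivalently, they are the light rays of the fully occupied Lorentz mirror model; this equivalence is classical [7, Section 13.3]. Linear growth of the mean square displacement of these rays is known from simulations and scaling arguments [19]. We prove the corresponding upper bound, which gives the exponent $3/2$ without using the value of the bulk two-arm exponent.

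We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $L^s(L^2)$ for $L^s(J;L^2(\Omega))$. Positive constants $c,C$ may depend on $\varrho$, $T$, and the exact solution. They do not depend on $h$, the diagonals, or the parameters $n,\lambda$ below. The notation $a\simeq b$ means $cb\le a\le Cb$. Distances are measured in the maximum norm.

Section 2 describes the scheme and its divergence. Section 3 contains the percolation estimates. Section 4 gives two-sided approximation estimates and applies them to elasticity. The main theorem is proved in Section 5.

## 2. MIXED METHODS ON RANDOM TRIANGULATIONS

Let $h=1/N$ and triangulate the $N\times N$ grid as above. Unless stated otherwise, $0<\varrho<1$. Let $\boldsymbol V_h$ consist of the continuous piecewise linear fields in $\boldsymbol V=H_0(\operatorname{div};\Omega)$, and put $\boldsymbol V_h^0=\boldsymbol V_h\cap H^1_0(\Omega)^2$. Let $W_h$ be the piecewise constants and $K_h=K\cap L^2(J;W_h)$. Since

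$$\dim\boldsymbol V_h=2N^2-2<\dim(W_h/\mathbb R),$$

the LBB constant is zero on every such mesh. We denote by $I_h$ the nodal interpolant and by $\Pi_h$ the $H(\operatorname{div})$-orthogonal projection onto $\boldsymbol V_h$.

The splitting scheme minimizes (1.1) over $K_h$ subject to

$$(\boldsymbol p_{htt},\boldsymbol v)+(\operatorname{div}\mathcal M\boldsymbol p_h,\operatorname{div}\boldsymbol v)=-(f+u_h,\operatorname{div}\boldsymbol v)\quad\forall\boldsymbol v\in\boldsymbol V_h, \tag{2.1}$$

$$y_{htt}=\operatorname{div}\mathcal M\boldsymbol p_h+P_hf+u_h. \tag{2.2}$$

The initial values are $\Pi_h\nabla y_0,\Pi_h\nabla y_1$ and $P_hy_0,P_hy_1$. Put $\mathcal M^*z=z-z_t-\int_t^Tz(s)ds$. As in [17], the unique minimizer is characterized by

$$z_{htt}=y_h-P_hy_d, \tag{2.3}$$

$$(\boldsymbol q_{htt},\boldsymbol v)+(\operatorname{div}\mathcal M^*\boldsymbol q_h,\operatorname{div}\boldsymbol v)=(\mathcal M^*z_h,\operatorname{div}\boldsymbol v)+(\boldsymbol p_h-\boldsymbol p_d,\boldsymbol v)\quad\forall\boldsymbol v\in\boldsymbol V_h, \tag{2.4}$$

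$$\int_0^T(u_h-\operatorname{div}\boldsymbol q_h+z_h,\tilde u-u_h)\,dt\ge0\quad\forall\tilde u\in K_h. \tag{2.5}$$

Here $z_h,\boldsymbol q_h$ and their first time derivatives vanish at $T$. The exact solution $(\boldsymbol p,y,\boldsymbol q,z,u)$ satisfies the same system on $\boldsymbol V$ and $K$, without projections. In particular, for a constant $\nu\ge0$,

$$u-\operatorname{div}\boldsymbol q+z=\nu,\qquad \nu\int_0^T\!\!\int_\Omega u=0. \tag{2.6}$$

From now on, an *edge* is a horizontal or vertical side of a cell, and $m_e$ is the midpoint of $e$. For a continuous piecewise linear field $\boldsymbol v$, set

$$\varepsilon_e(\boldsymbol v)=\partial_1v_1|_e,\ \ \sigma_e=1\quad(e\text{ horizontal}),\qquad \varepsilon_e(\boldsymbol v)=\partial_2v_2|_e,\ \ \sigma_e=-1\quad(e\text{ vertical}).$$

Each triangle has one horizontal and one vertical leg. If $\omega_e$ is the indicator function of the triangles with leg $e$, then

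$$\operatorname{div}\boldsymbol v=\sum_e\varepsilon_e(\boldsymbol v)\,\omega_e. \tag{2.7}$$

Joining triangles that share a leg partitions the mesh into chains, which we call *corridors*. A corridor in $\Omega$ is either closed or an *arc* with both end edges on $\partial\Omega$. Its *centre line* joins the midpoints of successive legs, one *step* per triangle. This is a simple curve that meets no diagonal of the mesh.

**Lemma 2.1.** *For $\boldsymbol w\in C^3(\overline\Omega)^2$, put $d=P_h\operatorname{div}\boldsymbol w-\operatorname{div}I_h\boldsymbol w$ and*

$$\boldsymbol F=\big(\tfrac23\partial_1\operatorname{div}\boldsymbol w-\partial_1^2w_1,\ \ \partial_2^2w_2-\tfrac23\partial_2\operatorname{div}\boldsymbol w\big).$$

*On a triangle $\tau$ with horizontal leg $e$ and vertical leg $e'$,*

$$d|_\tau=\boldsymbol F(m_e)\cdot(m_e-m_{e'})+O(h^2\|\boldsymbol w\|_{C^3}). \tag{2.8}$$

*The two values of $d$ in a cell have sum $O(h^2\|\boldsymbol w\|_{C^3})$.*

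**Proof.** Let $a$ be the vertex at the right angle. For some signs $s_1,s_2$, we have $m_e=a+(s_1h/2,0)$ and $m_{e'}=a+(0,s_2h/2)$, and the centroid is $a+(s_1,s_2)h/3$. Up to the stated remainder,

$$d|_\tau=\operatorname{div}\boldsymbol w\big(a+(s_1,s_2)h/3\big)-\partial_1w_1(m_e)-\partial_2w_2(m_{e'}).$$

Taylor expansion at $a$ gives (2.8). The vectors $m_e-m_{e'}$ of the two triangles in a cell are opposite, which gives the last claim. □

## 3. PERCOLATION ESTIMATES

In this section the grid has unit spacing, and the random triangulation is extended to the plane. A vertex $(i,j)$ is *even* or *odd* according to the parity of $i+j$. Each cell has an even and an odd diagonal, exactly one of which is present. An *even path* consists of present even diagonals, and odd paths are defined likewise. Paths of different parity never meet.

The even diagonals form bond percolation on a rotated square lattice, with probabilities $\varrho$ and $1-\varrho$ in the two directions. The odd diagonals form its dual. This model is critical for every $\varrho\in(0,1)$. The even endpoints of the legs of a corridor form an even path on one side of the centre line, and the odd endpoints form an odd path on the other side. We call these paths its *walls*.

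Let $\Lambda_r=[-r,r]^2$, with radii rounded to integers when necessary. Let $\theta(r,R)$ be the probability that paths of both parities cross the annulus between $\Lambda_r$ and $\partial\Lambda_R$. Put $\theta(R)=\theta(1,R)$ and $\mu(R)=R^2\theta(R)$. Besides the Harris and van den Berg–Kesten (BK) inequalities [7], we use three known facts.

**(P1)** *Box crossing.* A large rectangle of fixed aspect ratio is crossed lengthwise by a path of prescribed parity with probability at least $c$.

**(P2)** *Two-arm bounds.* There is $\alpha\in(0,1)$ such that, for $1\le r\le R$,

$$\theta(r)\theta(r,R)\le C\theta(R),\qquad \theta(r,R)\ge c(r/R)^{1-\alpha}.$$

**(P3)** *Separation and extension of arms.* Let $\ell\ge\ell_0$ and $e\subset\Lambda_{\ell/2}$. With probability at least $c\theta(\ell)$, both of the following hold. The even endpoint of $e$ is joined within $[-2\ell,\ell]\times[-\ell,\ell]$ to the left side of this rectangle. The odd endpoint is joined within $[-\ell,2\ell]\times[-\ell,\ell]$ to the right side of that rectangle.

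For $\varrho=1/2$, see [12, 13] and [6, Section 6]. The lower bound in (P2) follows from the five-arm estimate and Reimer's inequality, which give $c(r/R)^2\le\theta(r,R)^2(r/R)^{2\alpha}$. For general $\varrho$, (P1) is [8, Theorem 1.3], the separation theorem is [9, Theorem 3.5], and the two-arm probabilities are comparable to those at $\varrho=1/2$ by [10, Section 8]. From (P2),

$$\theta(R)\le\theta(r)\le C(R/r)^{1-\alpha}\theta(R),\qquad 1\le r\le R. \tag{3.1}$$

Call an edge $e$ *$r$-long* if its centre line reaches distance $r$ from $m_e$.

**Lemma 3.1.** *Let $r\ge1$.*

(i) *An edge is $r$-long with probability $\simeq\theta(r)$.*

(ii) *Two edges whose midpoints are at distance $s\le4r$ are both $r$-long with probability at most $C\theta(r)^2r/(1+s)$.*

(iii) *The maximal number $X$ of corridor pieces without common triangles that join $\Lambda_r$ to $\partial\Lambda_{2r}$ satisfies $\mathbb EX\le C$.*

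**Proof.** We may assume that $r$ is large.

(i) The walls give the upper bound. If $e$ is not $r$-long, its centre line is a closed curve separating the endpoints of $e$. One endpoint is then not joined to distance $r+1$. Hence (P3) gives the lower bound.

(ii) Let $C\le s\le r/8$. Paths of both parities run from each edge to distance $s/3$, and also across the annulus with radii $2s$ and $r/2$ about the first edge. These three events are independent. By (P2) and (3.1), their joint probability is at most

$$C\theta(s)^2\theta(2s,r/2)\le C\theta(s)\theta(r)\le C\theta(r)^2r/s.$$

For $s>r/8$, use only the first two events. For $s<C$, use (i) and $\theta(r)\ge c/r$.

(iii) The even walls of the pieces cross a slightly thinner annulus, and together they use each diagonal at most twice. By Menger's theorem, there are at least $X/2$ even crossings without common diagonals. By (P1), an odd circuit prevents all crossings with probability at least $c$. The BK inequality gives $\mathbb P(X\ge2k)\le(1-c)^k$. □

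Let $Z_\ell$ count the edges in $\Lambda_{\ell/2}$ for which the event in (P3) occurs. These edges are $\ell$-long, so $\mathbb EZ_\ell\ge c\mu(\ell)$ and $\mathbb EZ_\ell^2\le C\mu(\ell)^2$. The Paley–Zygmund inequality gives $\mathbb P(Z_\ell\ge c_1\mu(\ell))\ge c$ for some $c_1>0$. For an integer $n\ge1$, let $L=L(n)$ be the least integer $\ell\ge\ell_0$ with $c_1\mu(\ell)>n$. Then

$$\mu(L)\simeq n,\qquad L\le Cn^{1/(1+\alpha)},\qquad \mathbb P(Z_L>n)\ge c. \tag{3.2}$$

Let $D_n(e)$ be the largest distance from $m_e$ that its centre line reaches within $n$ steps in either direction. The next lemma is a sharp form, for these curves, of the tortuosity bounds of Aizenman and Burchard [1]. Its proof uses gluing in the manner of Kesten [12].

**Lemma 3.2.** *We have $\mathbb ED_n(e)^2\le Cn$ and*

$$\mathbb P(D_n(e)\ge r)\le CnL^{-2}e^{-cr/L},\qquad r\ge10L. \tag{3.3}$$

**Proof.** *Step 1: bridges.* A *bridge of height $k$* is a piece of centre line that starts upwards from a horizontal edge and ends on first gaining height $k$, without having returned to its initial height. Let $b(k)$ be the probability that a given horizontal edge $e_0$ starts such a bridge. Let $b(k,n)$ be the probability that it starts one with at most $n$ steps.

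Bridges from height $0$ to height $k$ are pieces between consecutive visits to these two heights, so they have no common triangles. Lemma 3.1(iii), applied to those starting in $\Lambda_{k/2}$, gives $b(k)\le C/k$.

*Step 2: a delay with positive probability.* Condition on a particular bridge from $e_0$ of height $H\ge4L$. We claim that, with conditional probability at least $c$, the centre line needs more than $n$ further steps to reach height $H+4L$.

The conditioning fixes only the cells that the bridge visits, which we call explored. Move the origin to the left endpoint of its last edge, and measure parity from this origin. The bridge divides the strip $-H\le x_2\le0$ into a left and a right part, with the even wall on the left.

Let $\mathcal A_-$ consist of the unexplored cells of the left part and the cells of $[-2L,-L]\times[0,3L]$. Define $\mathcal A_+$ in the same way from the right part and $[L,2L]\times[0,3L]$. These sets are disjoint. Let $E_-$ be the event that an even path in $\mathcal A_-$ joins the line $x_2=3L$ to the even wall. Define $E_+$ with odd paths, $\mathcal A_+$, and the odd wall.

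To estimate the probability of $E_-$, consider an unconditioned configuration. By (P1) and the Harris inequality, with probability at least $c$ an even path joins the two top ends of the U-shaped region

$$\big([-2L,2L]\times[-2L,3L]\big)\setminus\big((-L,L)\times(-L,3L]\big).$$

This path must cross the fixed bridge. Follow it from the left end, and stop it just before it first uses an explored cell. So far it lies in $\mathcal A_-$, and it ends to the left of the bridge at an even corner of an explored cell.

Every corner of an explored cell lies on a wall, except possibly the corner opposite the right angle of its only visited triangle. Such an exceptional corner, if even, lies beyond the odd wall and hence on the right. The stopped path therefore ends on the even wall. Since $E_-$ depends only on unexplored cells, its conditional probability is at least $c$. The same holds for $E_+$.

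Let $Z$ be the variable $Z_L$ translated by $(0,2L)$. The variables $Z$, $1_{E_-}$, $1_{E_+}$ are nondecreasing when a diagonal in $\mathcal A_-$ is made even or a diagonal in $\mathcal A_+$ is made odd. Conditioning on all other cells and using the Harris inequality and (3.2), we obtain

$$\mathbb P(Z>n,\ E_-,\ E_+\mid\text{bridge})\ge c.$$

Suppose that this event occurs, and let $e'$ be an edge counted by $Z$. Its even arm meets the path of $E_-$ in $[-2L,-L]\times[L,3L]$, and its odd arm similarly meets the path of $E_+$. Using the walls, we obtain a simple even path and a simple odd path joining the endpoints of $e_0$ to those of $e'$. Together with $e_0$ and $e'$, they form a Jordan curve in $-H\le x_2\le3L$.

The centre line enters the interior of this curve through $e_0$ and can leave only through $e'$. It therefore crosses every edge counted by $Z$ before it reaches $x_2=4L$. This proves the claim. Iteration and Step 1 give

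$$b(k,n)\le b(4L)(1-c)^{\lfloor k/(4L)\rfloor-1}\le CL^{-1}e^{-ck/L},\qquad k\ge4L. \tag{3.4}$$

*Step 3: counting.* Suppose that a centre line gains height $2k+1$ within $n$ steps. For each of the first $k$ integer levels $i$ at or above its start, take the last visit to $i$ before the first visit to $i+k$. This gives $k$ distinct times $t<n$ at which a bridge of height $k$ with at most $n$ steps begins.

Advancing by $t$ steps is a translation-covariant bijection of the edges equipped with a crossing direction. There are four translation classes of such edges. By translation invariance, the probabilities that such a bridge begins at time $t$, summed over the four classes of starting edges, equal $b(k,n)$. Markov's inequality bounds the probability of the height gain by $nb(k,n)/k$.

The law of the mesh is invariant under $x\mapsto-x$ and under exchange of the coordinates. Thus the same bound holds in all four directions, and (3.4) gives (3.3). Finally, by Lemma 3.1(i), (3.1), and (3.2),

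$$\mathbb ED_n(e)^2\le C\sum_{r\le10L}r\theta(r)+CnL^{-2}\sum_{r>10L}re^{-cr/L}\le C\mu(L)+Cn\le Cn.\qquad\square$$

We need two consequences on the square $[0,N]^2$. For an arc $\gamma$, let $|\gamma|$ be its number of steps and $\Delta_\gamma$ the distance between the ends of its centre line.

Call a vertex *isolated* if no diagonal ends there. This has probability $\varrho^2(1-\varrho)^2$. For an interior vertex $a=(i,j)$, choose signs $s_1,s_2$ pointing towards the farther sides of the square. Let $R_a$ be the least even $k\ge2$ for which

$$(i+s_1k,j),\qquad(i+s_1k,j+s_2k),\qquad(i,j+s_2k) \tag{3.5}$$

are all isolated. For a cell $Q$, let $R_Q$ be the maximum of $R_a$ over its corners interior to the square. Different values of $k$ involve disjoint cells, so $\mathbb P(R_Q\ge k)\le Ce^{-ck}$.

**Lemma 3.3.** *For every side $e$ of a cell $Q$,*

$$\mathbb E\big[R_Q^5D_n(e)^2\big]\le Cn.\qquad\text{Moreover,}\qquad \mathbb E\sum_{\text{arcs }\gamma}\frac{\Delta_\gamma^2}{|\gamma|}\le CN.$$

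**Proof.** The event $R_Q=k$ is determined by a box $B$ of side at most $Ck$ about $Q$. For an edge $e'\subset\partial B$, follow the centre line out of $B$ until it returns or has made $n$ steps. Its maximal displacement $D'(e')\le D_n(e')$ is independent of the cells in $B$. Also,

$$D_n(e)^2\le Ck^2+2\sum_{e'\subset\partial B}D'(e')^2.$$

Hence $\mathbb E[D_n(e)^2\mid R_Q=k]\le C(k^2+kn)$. Summation over $k$ proves the first bound.

There are at most $2N$ arcs, and $|\gamma|\ge\Delta_\gamma$, so arcs with bounded $\Delta_\gamma$ contribute $O(N)$. Consider those with $r\le\Delta_\gamma<2r$, where $r\le N$ is large and dyadic. Cover the boundary by $CN/r$ boxes of radius $r/4$. By Lemma 3.1(iii), the expected number of these arcs is at most $CN/r$.

Put $n_r=\lceil r^{1+\alpha/2}\rceil$. The arcs with $|\gamma|>n_r$ contribute at most $CNr^{-\alpha/2}$ in expectation. By (3.2), $L(n_r)\le Cr^{1-\delta}$ for some $\delta>0$. By (3.3), the other arcs contribute at most

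$$CNr\max_e\mathbb P(D_{n_r}(e)\ge r)\le CNr^3e^{-cr^\delta}.$$

Both bounds are summable over dyadic $r$. □

## 4. A PRIORI ERROR ESTIMATES

We return to spacing $h$. The quantities $D_n,\Delta_\gamma,R_Q$ and the radii of boxes are still measured in units of $h$. Let $\mathcal G$ be the event that $R_Q<N/2$ for all cells. Its complement has probability at most $CN^2e^{-cN}$. For each cell $Q$, fix a side $e(Q)\not\subset\partial\Omega$.

**Lemma 4.1.** *Suppose that $\mathcal G$ occurs. Let $g_e$ be numbers vanishing on boundary edges, and put $S_Q=\sum_{e\subset\partial Q}g_e$. There is $\boldsymbol v^0\in\boldsymbol V_h^0$ such that*

$$\operatorname{div}\boldsymbol v^0=\sum_eg_e\omega_e-\frac12\sum_QS_Q\,\omega_{e(Q)},\qquad \|\boldsymbol v^0\|^2\le Ch^4\sum_QR_Q^5\sum_{e\subset\partial Q}g_e^2.$$

**Proof.** Say that a field *links* $e$ to $e'$ if its divergence is $\omega_e-\omega_{e'}$. By (2.7), two edges on the same interior horizontal line are linked by the field equal to $\pm(h,0)$ at the vertices between them and zero at all other vertices. Vertical lines are treated in the same way.

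At an isolated vertex, the four incident edges satisfy

$$\omega_{\rm left}+\omega_{\rm right}=\omega_{\rm up}+\omega_{\rm down}.$$

Such a vertex is singular in the sense of [14]. By this identity, an average of the preceding fields links any edge on its horizontal line to any edge on its vertical line.

On $\mathcal G$, the vertices (3.5) are interior. Passing through them in turn links any horizontal edge at $a$ to any vertical edge at $a$. The non-boundary sides of a cell $Q$ are connected through its interior corners. Each such side $e$ is therefore linked to $e(Q)$ by a field $\boldsymbol v_{Q,e}\in\boldsymbol V_h^0$, bounded by $Ch$ and supported within distance $CR_Qh$ of $Q$.

Set $\boldsymbol v^0=\frac12\sum_Q\sum_eg_e\boldsymbol v_{Q,e}$. Each non-boundary edge belongs to two cells, which gives the divergence. Let $x_Q$ be the centre of $Q$. Since $\sum_Q(1+|x-x_Q|/h)^{-3}\le C$, the Cauchy inequality gives

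$$|\boldsymbol v^0(x)|^2\le C\sum_QR_Q^3\sum_eg_e^2|\boldsymbol v_{Q,e}(x)|^2.$$

Integration completes the proof. □

**Lemma 4.2.** *For each integer $1\le n\le N$ there is a random variable $\eta_n$, with $\mathbb E\eta_n^2\le Ch^2n$, that has the following property. For every $\boldsymbol w\in C^3(\overline\Omega)^2$, some $\boldsymbol v\in I_h\boldsymbol w+\boldsymbol V_h^0$ satisfies*

$$h^{-2}\|I_h\boldsymbol w-\boldsymbol v\|^2+n^2\|P_h\operatorname{div}\boldsymbol w-\operatorname{div}\boldsymbol v\|^2\le\eta_n^2\|\boldsymbol w\|_{C^3}^2. \tag{4.1}$$

**Proof.** Let $\|\boldsymbol w\|_{C^3}=1$. Outside $\mathcal G$, take $\boldsymbol v=I_h\boldsymbol w$. The left side of (4.1) is then at most $C$.

On $\mathcal G$, divide each corridor with more than $n$ steps into blocks of between $n/3$ and $n$ steps. Every other corridor forms one block; a closed one is cut at an arbitrary edge. On a block with successive edges $e_0,\dots,e_l$, put

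$$\bar m_{e_j}=m_{e_0}+\frac jl(m_{e_l}-m_{e_0}),\qquad g_e=\sigma_e\boldsymbol F(m_e)\cdot(m_e-\bar m_e).$$

The numbers $g_e$ vanish at the ends of blocks. They are thus well defined, and they vanish on boundary edges. Also, $|m_e-\bar m_e|\le ChD_n(e)$.

Put $\chi=d-\sum_eg_e\omega_e$. On a triangle with horizontal leg $e$ and vertical leg $e'$, Lemma 2.1 and the Lipschitz continuity of $\boldsymbol F$ give

$$\chi=\boldsymbol F(m_e)\cdot(\bar m_e-\bar m_{e'})+O(h^2D_n(e)).$$

The difference $\bar m_e-\bar m_{e'}$ has size $O(hD_n(e)/n)$ on a divided corridor. It is zero on an undivided closed corridor, and has size $h\Delta_\gamma/|\gamma|$ on an undivided arc. Since $h\le1/n$,

$$n^2\|\chi\|^2\le Ch^4\sum_eD_n(e)^2+Cn^2h^4\sum_{\text{arcs }\gamma}\frac{\Delta_\gamma^2}{|\gamma|}.$$

Take $\boldsymbol v=I_h\boldsymbol w+\boldsymbol v^0$, with $\boldsymbol v^0$ from Lemma 4.1. The number $S_Q$ is the sum of the two values of $d-\chi$ in $Q$. The last assertion of Lemma 2.1 therefore gives

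$$\|P_h\operatorname{div}\boldsymbol w-\operatorname{div}\boldsymbol v\|\le C\|\chi\|+Ch^2.$$

Since $D_n(e)\ge1/2$, inequality (4.1) holds with

$$\eta_n^2=Ch^4\sum_QR_Q^5\sum_{e\subset\partial Q}D_n(e)^2+Cn^2h^4\sum_{\text{arcs }\gamma}\frac{\Delta_\gamma^2}{|\gamma|}+C1_{\mathcal G^c}.$$

By Lemma 3.3, $\mathbb E\eta_n^2\le C(h^2n+n^2h^3+N^2e^{-cN})\le Ch^2n$. □

The next lemma shows that this construction has the best possible order.

**Lemma 4.3.** *Let $\boldsymbol w\in C^3(\overline\Omega)^2\cap\boldsymbol V$, and suppose that $\boldsymbol F=\nabla\Phi$ with $\Phi$ nonconstant. There are $c,n_0>0$ such that, for every $k\ge1$, $h\le h_0(k)$, and integer $n_0\le n\le kN$,*

$$\mathbb E\min_{\boldsymbol v\in\boldsymbol V_h}\Big\{\|\nabla(I_h\boldsymbol w-\boldsymbol v)\|^2+n^2\|P_h\operatorname{div}\boldsymbol w-\operatorname{div}\boldsymbol v\|^2\Big\}\ge ch^2n. \tag{4.2}$$

**Proof.** Put $\Phi_e=\Phi(m_e)$ and $\phi_e=\Phi_e-\sigma_e\varepsilon_e(\boldsymbol v-I_h\boldsymbol w)$. On a triangle $\tau$ with horizontal leg $e$ and vertical leg $e'$, (2.7) and (2.8) give

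$$P_h\operatorname{div}\boldsymbol w-\operatorname{div}\boldsymbol v=\phi_e-\phi_{e'}+O(h^2).$$

The expression in braces is therefore at least $ch^2\mathcal E(\phi)-Cn^2h^4$, where

$$\mathcal E(\phi)=\sum_e|\phi_e-\Phi_e|^2+n^2\sum_\tau|\phi_e-\phi_{e'}|^2.$$

Since $n^2h^4\le kh\cdot h^2n$, it suffices to prove $\mathbb E\min_\phi\mathcal E(\phi)\ge cn$.

Fix a subsquare of $\Omega$ on which one partial derivative of $\Phi$ is bounded away from zero. Put $r=L(n)$. By (3.2), $r=o(N)$, so the subsquare contains at least $c(N/r)^2$ disjoint translates of $\Lambda_{3r}$. Consider one of them.

A *strand* is a maximal corridor piece in $\Lambda_{3r}$ that ends on its boundary and contains an edge of $\Lambda_r$. Let $X$ be the number of strands and $M$ their total number of edges. Let $Z$ be the number of $5r$-long edges in $\Lambda_r$. These $Z$ edges lie on strands, and every edge of a strand is $r$-long. Lemma 3.1 and (3.2) give

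$$\mathbb EX\le C,\qquad\mathbb EM\le Cn,\qquad\mathbb EZ\ge cn,\qquad\mathbb EZ^2\le Cn^2.$$

Let $Y$ count the ordered pairs of $5r$-long edges in $\Lambda_r$ with $|\Phi_e-\Phi_{e'}|\le\delta rh$. If $\delta r\ge1$, then for each $e$ at most $C\delta r^2$ edges $e'$ satisfy this inequality. The sum of $r/(1+|m_e-m_{e'}|/h)$ over any such set is at most $C\sqrt\delta\,r^2$. Lemma 3.1(ii) gives $\mathbb EY\le C\sqrt\delta\,n^2$.

Fix $\delta$ small, and then fix $n_0$ so that $\delta r\ge1$. By the Paley–Zygmund and Markov inequalities, with probability at least $c$,

$$Z\ge cn,\qquad X\le C,\qquad M\le Cn,\qquad Y\le Z^2/(2X).$$

Among the $Z$ edges, at least $Z^2/X$ ordered pairs lie on a common strand. On the above event, at least $cn^2$ of these pairs satisfy $|\Phi_e-\Phi_{e'}|>\delta rh$. If $\bar\Phi_\gamma$ is the mean of $\Phi_e$ over a strand $\gamma$, then

$$\sum_\gamma\sum_{e\in\gamma}|\Phi_e-\bar\Phi_\gamma|^2\ge\frac1{2M}\sum_\gamma\sum_{e,e'\in\gamma}|\Phi_e-\Phi_{e'}|^2\ge cnr^2h^2.$$

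Each strand has at most $Cn$ edges. By the Poincaré inequality on a path, applied to $\phi$, the left side is at most $C$ times the contribution of this box to $\mathcal E(\phi)$. Summing over the boxes and taking expectations proves the claim. □

**Lemma 4.4.** *Let all diagonals be rising, and let $\boldsymbol w\in C^3(\overline\Omega)^2\cap\boldsymbol V$ satisfy $F_1+F_2\not\equiv0$. For small $h$ and all $\boldsymbol v\in\boldsymbol V_h$,*

$$\|P_h\operatorname{div}\boldsymbol w-\operatorname{div}\boldsymbol v\|+h\|I_h\boldsymbol w-\boldsymbol v\|\ge ch.$$

**Proof.** Choose $\varphi\in C_0^\infty(\Omega)$ with $(F_1+F_2,\varphi)=2$. Let $\varphi_h$ equal $\varphi(x_Q)$ on the upper triangle of each cell $Q$ and $-\varphi(x_Q)$ on the lower one. Lemma 2.1 gives $(d,\varphi_h)=h+O(h^2)$.

For $\boldsymbol\xi\in\boldsymbol V_h$, the upper value of $\operatorname{div}\boldsymbol\xi$ minus the lower value is $h^{-1}$ times the mixed second difference of $\xi_1-\xi_2$ over the corners of $Q$. Summation by parts gives $|(\operatorname{div}\boldsymbol\xi,\varphi_h)|\le Ch\|\boldsymbol\xi\|$. Take $\boldsymbol\xi=\boldsymbol v-I_h\boldsymbol w$ and use $\|\varphi_h\|\le C$. □

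These lemmas already determine the onset of locking. Consider clamped planar elasticity with shear modulus $1$ and Lamé parameter $\lambda$. Its energy norm is

$$|||\boldsymbol v|||^2=\|\nabla\boldsymbol v\|^2+(1+\lambda)\|\operatorname{div}\boldsymbol v\|^2.$$

The Galerkin approximation $\boldsymbol w_h\in\boldsymbol V_h^0$ of a displacement $\boldsymbol w$ is its best approximation in this norm.

**Theorem 4.1.** *Let $0<\varrho<1$ and $1\le\lambda\le h^{-2}$, and let $\boldsymbol w\in C^3(\overline\Omega)^2$ vanish on $\partial\Omega$. Then*

$$\mathbb E\|\nabla(\boldsymbol w-\boldsymbol w_h)\|^2\le C(\varrho)\,h^2\lambda^{1/2}\|\boldsymbol w\|^2_{C^3}.$$

*If $\boldsymbol w\ne0$ is a fixed divergence-free field, then for small $h$,*

$$\mathbb E|||\boldsymbol w-\boldsymbol w_h|||^2\simeq h^2\lambda^{1/2}.$$

*For the same field and all diagonals rising, $|||\boldsymbol w-\boldsymbol w_h|||^2\simeq h^2\lambda$.*

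The last assertion is the classical locking effect [3], included for comparison.

**Proof.** Since $\operatorname{div}\boldsymbol V_h\subset W_h$, the field $\boldsymbol w_h$ also minimizes

$$\|\nabla(\boldsymbol w-\boldsymbol v)\|^2+(1+\lambda)\|P_h\operatorname{div}\boldsymbol w-\operatorname{div}\boldsymbol v\|^2.$$

Lemma 4.2 with $n=\lfloor\sqrt\lambda\rfloor$ and the inverse inequality give the upper bounds on random meshes. For rising diagonals, take $\boldsymbol v=I_h\boldsymbol w$.

Now let $\boldsymbol w\ne0$ be divergence-free. Then $\boldsymbol F=\nabla\Phi$ with $\Phi=-\partial_1w_1=\partial_2w_2$. This function vanishes on $\partial\Omega$ but not identically. Hence it is nonconstant, and $F_1+F_2\not\equiv0$.

For $n$ above a fixed constant, Lemma 4.3 and $\|\nabla(\boldsymbol w-I_h\boldsymbol w)\|\le Ch$ give the lower bound on random meshes. For bounded $n$, use $\|\nabla\boldsymbol w-P_h\nabla\boldsymbol w\|\ge ch$, which holds because $\nabla\boldsymbol w$ is nonconstant. For rising diagonals, multiply the inequality of Lemma 4.4 by $\sqrt\lambda\le h^{-1}$ and use the Poincaré inequality. □

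## 5. SUPERCONVERGENCE

Since $\operatorname{div}\boldsymbol V_h\subset W_h$, the projection $\Pi_h\boldsymbol w$ minimizes $\|\boldsymbol w-\boldsymbol v\|^2+\|P_h\operatorname{div}\boldsymbol w-\operatorname{div}\boldsymbol v\|^2$ over $\boldsymbol V_h$. Lemma 4.2 with $n=N$ gives, for all $\boldsymbol w\in C^3(\overline\Omega)^2\cap\boldsymbol V$,

$$\|\boldsymbol w-\Pi_h\boldsymbol w\|+\|P_h\operatorname{div}\boldsymbol w-\operatorname{div}\Pi_h\boldsymbol w\|\le\kappa_h\|\boldsymbol w\|_{C^3}, \tag{5.1}$$

where

$$\kappa_h=C(h\eta_N+h^2),\qquad\mathbb E\kappa_h^2\le Ch^3. \tag{5.2}$$

For arbitrary diagonals, (5.1) also holds with $\kappa_h=Ch$. The next lemma follows the intermediate-variable argument of [17], with (5.1) in place of the commuting property.

**Lemma 5.1.** *Let $\boldsymbol p,\boldsymbol q\in H^2(J;C^3(\overline\Omega)^2)$, and suppose that (5.1) holds. Then*

$$\begin{aligned}\mathrm{Err}_h:={}&\|P_hu-u_h\|_{L^2(L^2)}+\|P_hy-y_h\|_{L^\infty(L^2)}+\|P_hz-z_h\|_{L^\infty(L^2)}\\&+\|\boldsymbol p-\boldsymbol p_h\|_{L^\infty(L^2)}+\|\boldsymbol q-\boldsymbol q_h\|_{L^\infty(L^2)}\le C\kappa_h.\end{aligned}$$

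**Proof.** Suppose that $\boldsymbol\xi\in H^2(J;\boldsymbol V_h)$ has zero initial data and satisfies

$$(\boldsymbol\xi_{tt},\boldsymbol v)+(\operatorname{div}\mathcal M\boldsymbol\xi,\operatorname{div}\boldsymbol v)=(\boldsymbol g_1,\boldsymbol v)+(g_2,\operatorname{div}\boldsymbol v)\quad\forall\boldsymbol v\in\boldsymbol V_h.$$

Taking $\boldsymbol v=\boldsymbol\xi_t$ and using Gronwall's lemma gives

$$\|\boldsymbol\xi\|_{L^\infty(L^2)}+\|\operatorname{div}\boldsymbol\xi\|_{H^1(J;L^2)}\le C\big(\|\boldsymbol g_1\|_{L^2(L^2)}+\|g_2\|_{L^2(L^2)}\big). \tag{5.3}$$

By time reversal, the same estimate holds for $\mathcal M^*$ with zero terminal data.

Let $(\hat{\boldsymbol p},\hat y,\hat{\boldsymbol q},\hat z)$ solve (2.1)–(2.4) with control $P_hu$. Apply (5.3) to $\Pi_h\boldsymbol p-\hat{\boldsymbol p}$, for which

$$\boldsymbol g_1=(\Pi_h\boldsymbol p-\boldsymbol p)_{tt},\qquad g_2=\mathcal M(\operatorname{div}\Pi_h\boldsymbol p-P_h\operatorname{div}\boldsymbol p).$$

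With (5.1), this gives

$$\|\boldsymbol p-\hat{\boldsymbol p}\|_{L^\infty(L^2)}+\|P_h\operatorname{div}\boldsymbol p-\operatorname{div}\hat{\boldsymbol p}\|_{H^1(J;L^2)}\le C\kappa_h.$$

Next,

$$(P_hy-\hat y)_{tt}=\mathcal M(P_h\operatorname{div}\boldsymbol p-\operatorname{div}\hat{\boldsymbol p}),\qquad(P_hz-\hat z)_{tt}=P_hy-\hat y,$$

with zero initial and terminal data, respectively. Both differences are thus $O(\kappa_h)$ in $H^2(J;L^2)$. Now apply the backward estimate to $\Pi_h\boldsymbol q-\hat{\boldsymbol q}$, with

$$\boldsymbol g_1=(\Pi_h\boldsymbol q-\boldsymbol q)_{tt}+\boldsymbol p-\hat{\boldsymbol p},\qquad g_2=\mathcal M^*(\operatorname{div}\Pi_h\boldsymbol q-P_h\operatorname{div}\boldsymbol q+P_hz-\hat z).$$

We obtain

$$\|\boldsymbol q-\hat{\boldsymbol q}\|_{L^\infty(L^2)}+\|P_h\operatorname{div}\boldsymbol q-\operatorname{div}\hat{\boldsymbol q}\|_{L^2(L^2)}\le C\kappa_h.$$

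The discrete reduced cost $j_h$ is strongly convex with constant $1$. Its gradient at $P_hu$ is $P_hu-\operatorname{div}\hat{\boldsymbol q}+\hat z$. By (2.6), this differs from $\nu$ by $O(\kappa_h)$ in $L^2(L^2)$. Since $P_hu\in K_h$, inequality (2.5) yields

$$\begin{aligned}\|P_hu-u_h\|^2_{L^2(L^2)}&\le\int_0^T(j_h'(P_hu),P_hu-u_h)\,dt\\&\le\nu\int_0^T\!\!\int_\Omega(u-u_h)+C\kappa_h\|P_hu-u_h\|_{L^2(L^2)}.\end{aligned}$$

The first term is nonpositive by (2.6) and $u_h\in K$. This proves the bound for the control. By (5.3), (2.2), and (2.3), replacing the control $P_hu$ by $u_h$ changes the other four variables by $O(\kappa_h)$ in $L^\infty(L^2)$. □

We can now prove the main result.

**Theorem 5.1.** *Fix $0<\varrho<1$.*

(a) *If $\boldsymbol p,\boldsymbol q\in H^2(J;C^3(\overline\Omega)^2)$, then $\mathbb E\,\mathrm{Err}_h^2\le Ch^3$.*

(b) *Let $f=y_d=y_0=y_1=0$ and $\boldsymbol p_d=\boldsymbol s:=(\sin\pi x_1,0)$. Then the hypothesis of (a) holds and, for small $h$,*

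$$ch^3\le\mathbb E\|P_hu-u_h\|^2_{L^2(L^2)}\le Ch^3.$$

(c) *For the data in (b), on the mesh with all diagonals rising, $\|P_hu-u_h\|_{L^2(L^2)}\simeq h$ for small $h$.*

**Proof.** Part (a) follows from Lemma 5.1 and (5.2).

For the data in (b), first omit the constraint. Let $\mathcal I$ denote integration in time from $0$, and put $\mathcal B=(\mathcal I^2)^*\mathcal I^2$. This is a bounded nonnegative operator on $L^2(J)$. The optimality system gives $z=\mathcal B(\operatorname{div}\mathcal M\boldsymbol p+u)$ and $u=\operatorname{div}\boldsymbol q-z$. Hence

$$u=\operatorname{div}\boldsymbol r,\qquad\boldsymbol r=(1+\mathcal B)^{-1}(\boldsymbol q-\mathcal B\mathcal M\boldsymbol p).$$

The same formula with $\boldsymbol p_h,\boldsymbol q_h$ gives $u_h=\operatorname{div}\boldsymbol r_h$, where $\boldsymbol r_h\in L^2(J;\boldsymbol V_h)$. Both controls have zero mean, so they also solve the constrained problems.

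Separation of variables shows that $\boldsymbol p$ and $\boldsymbol q$ are smooth functions of time multiplied by $\boldsymbol s$. In particular, $\boldsymbol r=\beta(t)\boldsymbol s$. If $\beta$ vanished identically, then $u,\boldsymbol p,y,z,\boldsymbol q$ would all vanish, and the adjoint equation would give $\boldsymbol p_d=0$. Thus $\beta\not\equiv0$.

On functions vanishing at $t=0$, we have $\mathcal I^2\mathcal M=\mathcal I^2+\mathcal I-\mathcal I^3$, which is bounded on $L^2(J)$. Lemma 5.1 therefore gives

$$\|I_h\boldsymbol r-\boldsymbol r_h\|_{L^2(L^2)}\le C\kappa_h. \tag{5.4}$$

For $\boldsymbol w=\boldsymbol s$, we have $\boldsymbol F=\nabla(-\frac\pi3\cos\pi x_1)$, so Lemmas 4.3 and 4.4 apply. Take $n=kN$ with an integer $k$. Whenever $\beta(t)\ne0$, the field $\boldsymbol r_h(t)/\beta(t)$ is a competitor in the minimum in (4.2). Multiply by $\beta(t)^2$, integrate in time, and take expectations. The inverse inequality, (5.4), and (5.2) give

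$$ckh\le Ch+k^2h^{-2}\,\mathbb E\|P_hu-u_h\|^2_{L^2(L^2)},\qquad h\le h_0(k).$$

The constants $c,C$ do not depend on $k$. Fixing $k\ge2C/c$ proves (b).

For rising diagonals, use $\kappa_h=Ch$. Lemma 5.1 gives the upper bound in (c). Lemma 4.4, applied to the same competitor, and (5.4) give

$$ch\le\|P_hu-u_h\|_{L^2(L^2)}+Ch^2,$$

which proves the lower bound. □

Finally, let $G_h$ be a linear recovery operator on $W_h$ with $\|G_hw_h\|\le C\|w_h\|$ and $\|w-G_hP_hw\|\le Ch^2\|w\|_{H^2}$. One example is the least-squares fit of linear functions to the cell averages on $2\times2$ patches.

**Corollary 5.1.** *Under the hypotheses of Theorem 5.1(a), if $u\in L^2(J;H^2(\Omega))$, then $\mathbb E\|u-G_hu_h\|^2_{L^2(L^2)}\le Ch^3$.*

**Proof.** Write $u-G_hu_h=(u-G_hP_hu)+G_h(P_hu-u_h)$ and apply Theorem 5.1(a). □

## 6. CONCLUSIONS

The splitting positive definite method can superconverge with spaces whose LBB constant is zero. For continuous linear fluxes, the sharp order of $P_hu-u_h$ is $1$ with parallel diagonals and $3/2$ with independent random diagonals of any fixed nondegenerate bias. The same mechanism replaces the locking factor $\lambda^{1/2}$ by $\lambda^{1/4}$ in the range $1\le\lambda\le h^{-2}$.

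The results concern smooth solutions, uniform grids on a square, and discretization in space only. The random estimates are in mean square, and their constants are not uniform as $\varrho$ tends to $0$ or $1$. The lower bounds for the control concern $P_hu-u_h$ and do not exclude a better rate for a particular postprocessing. Fully unstructured random meshes and three dimensions remain open, since the corridor decomposition is not available there.
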